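# Counting the Radii at Which the Adversarial Bayes Classifier Is Not Unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank observed that when the two classes have unequal probabilities, the adversarial Bayes classifier tends to be non-unique at only a few perturbation radii, and asked why. We prove this observation for $\ell_\infty$ perturbations in every dimension, provided that within each class the features are independent finite Gaussian mixtures. The number of such radii is bounded in terms of the dimension and the number of components alone. For arbitrary densities and norms the observation can fail, but for almost every class probability the set of such radii is countable. This follows from a distribution-free estimate: on average over the class probability, the adversarial Bayes classifier changes by more than $\delta$ only $O(\delta^{-2})$ times as the radius grows. The exponent is optimal.

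## 1. Introduction

Small, carefully chosen perturbations can change the predictions of an accurate model [18]. A standard response is to minimize the *adversarial classification risk*, which counts a point as an error if some perturbation of size at most $\epsilon$ makes it one. The minimizers of this risk are the *adversarial Bayes classifiers*.

Frank [9] identified the appropriate notion of uniqueness for these classifiers, *uniqueness up to degeneracy*. She later showed that for absolutely continuous data, adversarial training with a convex loss is consistent exactly when this form of uniqueness holds [10]. The radii at which uniqueness fails are therefore the radii at which such training can miss the optimal risk.

The examples in [9] follow a pattern. With balanced classes, uniqueness can fail on a whole interval of radii. With unbalanced classes it often fails at very few. Explaining this pattern is posed as an open problem in [9, Section 3], and the dependence of uniqueness on the parameters of a Gaussian mixture is posed as another in [9, Section 4]. The pattern is puzzling because two competing classifiers may differ only on a small region, so a tie between them has no evident connection to the total mass of either class.

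We prove that the pattern is exact for all Gaussian mixtures on the line, and for their products in any dimension under $\ell_\infty$ attacks. A tie is an equation between values of the Gaussian distribution function. We show that it can persist as $\epsilon$ varies only if these values cancel term by term. The coefficients of the terms are mixture weights, and summing them forces the classes to be balanced.

We then remove every assumption on the distribution and the norm, at the price of a null set of class probabilities. In this generality we bound the number of substantial changes along the entire path of adversarial Bayes classifiers, with a constant that does not depend on the dimension.

## 2. Background

### 2.1. Adversarial Bayes classifiers

The Borel probability measures $Q_0$ and $Q_1$ on $\mathbb R^d$ are the distributions of the classes $-1$ and $+1$. The class $+1$ has probability $\lambda\in(0,1)$. A classifier is the set $A$ of points labeled $+1$, and $A^\epsilon$ is the sum of $A$ and the closed $\epsilon$-ball of a fixed norm. The adversarial classification risk is
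$$R^\epsilon_\lambda(A)=\lambda\, Q_1\big((A^C)^\epsilon\big)+(1-\lambda)\,Q_0(A^\epsilon).$$
Minimizers exist. The map $A\mapsto A^\epsilon$ preserves universal measurability, and the minimum is the same over Borel and universally measurable sets [9, Sections 2 and 5.4]. All sets below are universally measurable.

Two minimizers $A_1,A_2$ are *equivalent up to degeneracy* if every Borel set between $A_1\cap A_2$ and $A_1\cup A_2$ is a minimizer. Uniqueness up to degeneracy means that all minimizers are equivalent.

**Theorem 2.1** ([9, Lemma 2.3, Theorem 3.4, Section 5]). *Unions and intersections of two minimizers are minimizers. Suppose $\epsilon>0$ and $Q_0,Q_1$ have densities. Then two minimizers are equivalent iff their sets $A^\epsilon$ agree $Q_0$-a.e. and their sets $(A^C)^\epsilon$ agree $Q_1$-a.e. Uniqueness up to degeneracy holds iff $Q_0(A^\epsilon)$ has the same value for all minimizers.*

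### 2.2. One dimension

A subset of $\mathbb R$ is *regular* if all components of the set and of its complement are longer than $2\epsilon$.

**Theorem 2.2** ([9, Theorems 3.5, 3.8, 3.9]). *Let $d=1$ and $\epsilon>0$, and suppose $Q_0,Q_1$ have positive continuous densities $q_0,q_1$. Every minimizer is equivalent to an open regular minimizer $A$, and differs from it only on $\partial A$. With $w=(1-\lambda)/\lambda$, the finite left endpoints $a$ and right endpoints $b$ of the components of $A$ satisfy*
$$q_1(a+\epsilon)=w\,q_0(a-\epsilon),\qquad q_1(b-\epsilon)=w\,q_0(b+\epsilon).$$

### 2.3. Optimal attacks

**Theorem 2.3** ([11, Lemma 24], as restated in the appendix of [9]). *There are measures $Q_0^*,Q_1^*$, couplings $\gamma_i$ of $Q_i$ with $Q_i^*$ supported on $\{\|\mathbf x-\mathbf x'\|\le\epsilon\}$, and a version $\hat\eta:\mathbb R^d\to[0,1]$ of $dQ_1^*/d(Q_0^*+Q_1^*)$ with the following property. For $\gamma_1$-a.e. $(\mathbf x,\mathbf x')$, the point $\mathbf x'$ minimizes $\hat\eta$ over the closed $\epsilon$-ball around $\mathbf x$. For $\gamma_0$-a.e. $(\mathbf x,\mathbf x')$, it maximizes $\hat\eta$ over that ball.*

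## 3. Main results

### Definitions

**Definition 3.1.** A radius $\epsilon>0$ is *exceptional* if the minimizer of $R^\epsilon_\lambda$ is not unique up to degeneracy.

**Definition 3.2.** The pair $(Q_0,Q_1)$ is a *Gaussian product model of order $m$* if $Q_i=Q_i^1\otimes\dots\otimes Q_i^d$ for $i=0,1$, where each $Q_i^k$ is a mixture of at most $m$ non-degenerate Gaussians on $\mathbb R$.

The weights, means and variances are unrestricted. For $d=1$ this covers every pair of finite Gaussian mixtures. For larger $d$ it covers all pairs of Gaussians with diagonal covariances, and all naive Bayes models built from Gaussian kernel density estimates.

We compare classifiers at different radii through the points on which they can be attacked. If $A$ is used at radius $a$ and $B$ at radius $b$, set
$$\Delta(A,B)=\tfrac12Q_0\big(A^a\,\triangle\, B^b\big)+\tfrac12Q_1\big((A^C)^a\,\triangle\,(B^C)^b\big).$$
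In the setting of Theorem 2.1, two minimizers at the same radius are equivalent iff $\Delta=0$.

**Definition 3.3.** Let $N_\delta(\lambda)$ be the supremum of all $n$ for which there are radii
$$0\le a_1\le b_1<a_2\le b_2<\dots<a_n\le b_n$$
and minimizers $A_j$ of $R^{a_j}_\lambda$ and $B_j$ of $R^{b_j}_\lambda$ with $\Delta(A_j,B_j)>\delta$ for every $j$.

Because $a_j=b_j$ is allowed, $N_\delta$ counts failures of uniqueness as well as gradual changes.

### Theorem statements

**Theorem 3.4.** *For all $d$ and $m$ there is a finite number $C(d,m)$ with the following property. For $\ell_\infty$ perturbations, every Gaussian product model of order $m$ on $\mathbb R^d$ with $\lambda\neq1/2$ has at most $C(d,m)$ exceptional radii.*

Both hypotheses on the distribution matter. When $\lambda=1/2$, every radius can be exceptional (Example 4.1). Outside the Gaussian family, an unbalanced distribution can have an interval of exceptional radii (Example 4.2). The next result shows that for any fixed $Q_0,Q_1$, this happens only for a null set of $\lambda$.

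**Theorem 3.5.** *Let $Q_0,Q_1$ be any Borel probability measures on $\mathbb R^d$, with any norm, and let $0<\delta\le1$. There is a measurable function $\bar N_\delta\ge N_\delta$ with*
$$\int_0^1\bar N_\delta(\lambda)\,d\lambda\le\frac{450}{\delta^2}.$$

**Corollary 3.6.** *Suppose $Q_0,Q_1$ have densities. For almost every $\lambda$, there are at most countably many exceptional radii, and every choice of minimizers $A_\epsilon$ of $R^\epsilon_\lambda$ has finite $p$-variation for all $p>2$:*
$$\sup_{\epsilon_0<\dots<\epsilon_n}\ \sum_{j=1}^n\Delta(A_{\epsilon_{j-1}},A_{\epsilon_j})^p<\infty .$$

The exponent $2$ cannot be lowered in either statement, even when $d=1$ (Example 4.3).

The main theorem of [10] turns these results into guarantees for adversarial training. It states that for data with densities, a convex loss such as the logistic or exponential loss is adversarially consistent iff the radius is not exceptional. Such a loss is thus consistent at all but $C(d,m)$ radii in the setting of Theorem 3.4, and at all but countably many radii in the setting of Corollary 3.6.

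### Paper outline

Section 4 presents the examples. Section 5 proves Theorem 3.4, and Section 6 proves Theorem 3.5 and Corollary 3.6. These two sections are independent. Section 7 discusses related works. One algebraic lemma and the calculations for the examples are deferred to the appendix.

## 4. Examples

**Example 4.1** (Balanced Gaussians). Let $Q_1=N(0,\operatorname{diag}(1,4))$, $Q_0=N(0,\operatorname{diag}(4,1))$ and $\lambda=1/2$. The Bayes classifier is unique, but under $\ell_\infty$ perturbations every $\epsilon>0$ is exceptional (see Appendix B.1). By Theorem 3.4, any change in $\lambda$ leaves only finitely many exceptional radii.

**Example 4.2** (An unbalanced distribution with an interval of exceptional radii). Example 4.5 of [9] is a distribution on $[-1,1]$ with piecewise constant densities for which every radius is exceptional. Add mass of class $+1$, spread uniformly on $[10,11]$, and renormalize. The classes are now unbalanced. For $\epsilon\le1$ the two pieces can be classified independently, so all of these radii remain exceptional.

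**Example 4.3** (Optimality of the exponent). For every positive multiple $M$ of $64$, there are densities on $\mathbb R$ for which
$$N_\delta(\lambda)\ge M^2/256\qquad\text{whenever }\delta<1/(32M)\text{ and }\lambda\in[1/4,3/4].$$
There is also a single pair of densities for which the $p$-variation in Corollary 3.6 is infinite for all $p<2$ and all $\lambda\in[1/4,3/4]$. See Appendix B.2.

## 5. Gaussian product models

### 5.1. Reduction to a system of equations

Say that a pair of distributions on $\mathbb R$ has a *tie* at $(\epsilon,w)$, where $w>0$, if the minimizer of $Q_1((A^C)^\epsilon)+wQ_0(A^\epsilon)$ is not unique up to degeneracy.

**Lemma 5.1.** *In a Gaussian product model with $\ell_\infty$ perturbations, $\epsilon$ is exceptional iff there are $w_1,\dots,w_d>0$ such that each pair $(Q_0^k,Q_1^k)$ has a tie at $(\epsilon,w_k)$ and*
$$w_1\cdots w_d=\frac{1-\lambda}{\lambda}.\tag{5.1}$$

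*Proof.* Apply Theorem 2.3 to the $k$th coordinate. If $\hat\eta_k(z)=1$ at some point $z$, then
$$Q_0^{k*}(\hat\eta_k=1)\ge Q_0^k([z-\epsilon,z+\epsilon])>0,$$
which contradicts the definition of $\hat\eta_k$. Likewise $\hat\eta_k$ never vanishes. So $\ell_k=\hat\eta_k/(1-\hat\eta_k)$ is a positive, finite version of $dQ_1^{k*}/dQ_0^{k*}$.

Let $Q_i^*$ and $\gamma_i$ be the products of the coordinate measures and couplings, and let $\ell(\mathbf x)=\prod_k\ell_k(x_k)$. An $\ell_\infty$ ball is a product of intervals. Hence $\mathbf x'$ minimizes $\ell$ over the ball around $\mathbf x$ for $\gamma_1$-a.e. pair, and maximizes it for $\gamma_0$-a.e. pair. Every classifier satisfies
$$Q_1((A^C)^\epsilon)\ge Q_1^*(A^C),\qquad Q_0(A^\epsilon)\ge Q_0^*(A),\tag{5.2}$$
and both are equalities for the sets $\{\ell>c\}$ and $\{\ell\ge c\}$.

Take $c=(1-\lambda)/\lambda$. A set minimizes $\lambda Q_1^*(A^C)+(1-\lambda)Q_0^*(A)$ iff it lies between these two sets $Q_0^*$-a.e. So both sets minimize $R^\epsilon_\lambda$. Moreover, every minimizer of $R^\epsilon_\lambda$ lies between them $Q_0^*$-a.e. and has equality in (5.2). By Theorem 2.1, $\epsilon$ is exceptional iff $Q_0^*(\ell=c)>0$.

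The same argument in one dimension shows that coordinate $k$ has a tie at $(\epsilon,w)$ iff $w$ is an atom of the law of $\ell_k$. Finally, a product of independent positive random variables has an atom at $c$ iff $c$ is a product of atoms of the factors. ∎

**Lemma 5.2.** *Suppose positive continuous densities $q_0,q_1$, with distribution functions $F_0,F_1$, have a tie at $(\epsilon,w)$. Then there are $-\infty\le e_1<e_2\le\infty$ and signs $\kappa_1,\kappa_2\in\{\pm1\}$ such that the points $x_j=e_j-\kappa_j\epsilon$ and $y_j=e_j+\kappa_j\epsilon$ satisfy $x_1<x_2$, $y_1<y_2$, and*
$$q_1(y_j)=w\,q_0(x_j)\quad\text{whenever }e_j\text{ is finite},\tag{5.3}$$
$$F_1(y_2)-F_1(y_1)=w\,\big(F_0(x_2)-F_0(x_1)\big).\tag{5.4}$$

*Proof.* The intersection and union of two non-equivalent minimizers are non-equivalent minimizers. Theorem 2.2 replaces them by open regular minimizers $A_-\subsetneq A_+$. Let $J=(e_1,e_2)$ be a component of $A_+\setminus\overline{A_-}$.

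Just outside a finite endpoint of $J$, the two classifiers assign the same label. That label is constant on an adjacent interval of length $2\epsilon$, because the interval lies in a component of $A_-$ or of $A_+^C$. Set $\kappa_1=1$ iff the label to the left of $J$ is $-1$, and set $\kappa_2=1$ iff the label to the right is $+1$. At an infinite endpoint, choose the sign arbitrarily.

A finite $e_j$ is then a left endpoint of $A_-$ or $A_+$ if $\kappa_j=1$, and a right endpoint otherwise. Theorem 2.2 gives (5.3). If both endpoints are finite and $\kappa_1\ne\kappa_2$, then $J$ is the interior of a component of $A_+$ or $A_-^C$, so it is longer than $2\epsilon$. Hence $x_1<x_2$ and $y_1<y_2$ in all cases.

Changing the label of $\bar J$ from $-1$ to $+1$ changes the risk by $wQ_0((x_1,x_2))-Q_1((y_1,y_2))$, whether the remaining labels are those of $A_-$ or those of $A_+$. This quantity is nonnegative because $A_-$ is optimal, and nonpositive because $A_+$ is optimal. This proves (5.4). ∎

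### 5.2. Separating the terms of a tie

Fix an open interval $I$ of radii. Let $\mathcal K$ be the field of quotients of real-analytic functions on $I$, and write $\epsilon$ also for the identity function. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. A *derivation* from $\mathcal K$ to a $\mathcal K$-vector space is an $\mathbb R$-linear map that obeys the product rule.

The next lemma supplies a derivation that obeys the chain rule for $\exp$ and violates it as freely as possible for $\Phi$.

**Lemma 5.3.** *There are a $\mathcal K$-vector space $V$ and a derivation $D:\mathcal K\to V$ with the following properties.*

1. *$D\epsilon=0$, and $De^f=e^fDf$ for every analytic $f$.*
2. *For nonconstant analytic $s$, put $[s]=D\Phi(s)-\varphi(s)Ds$. Then $[-s]=-[s]$. The vectors $[s_1],\dots,[s_n]$ are linearly independent over $\mathcal K$ whenever $s_a\ne\pm s_b$ for all $a\ne b$.*

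See Appendix A for a proof, which follows the method of Ax [1].

Call the vectors $[s]$, taken up to sign, *symbols*. The *support* of a combination of symbols is the set of symbols with nonzero coefficient. For a real combination $v$, let $\|v\|$ be the sum of the absolute values of its coefficients.

Consider a mixture with density $q$ and distribution function $F(z)=\sum_ac_a\Phi((z-\mu_a)/\sigma_a)$. Here $c_a>0$, $\sum_ac_a=1$, and the pairs $(\mu_a,\sigma_a)$ are distinct. For analytic $z$, define
$$F[z]=\sum_ac_a\big[(z-\mu_a)/\sigma_a\big],$$
with $F[z]=0$ if $z$ is constant or infinite. Then
$$Dq(z)=q'(z)Dz,\qquad DF(z)=q(z)Dz+F[z].\tag{5.5}$$

Two nonconstant functions are *related* if $\tilde z=\alpha z+\beta$ for real $\alpha,\beta$. We record three facts about nonconstant $z\neq\tilde z$.

* **(S1)** $\|F[z]\|=1$. If $z$ and $\tilde z$ are unrelated, then $F[z]$ and $\tilde F[\tilde z]$ have disjoint supports for any mixture $\tilde F$.
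* **(S2)** $\|F[\tilde z]-F[z]\|=2$, unless $\tilde z=\alpha z+\beta$ with $\alpha>0$. For $\alpha<0$, write each symbol as $[s]$ with $s$ increasing in $z$. All coefficients then have the same sign, so nothing cancels.
* **(S3)** $F[\tilde z]\neq F[z]$. Otherwise $\alpha>0$, and the substitution $z\mapsto\alpha z+\beta$ permutes the functions $(z-\mu_a)/\sigma_a$. Comparing the largest slopes gives $\alpha=1$. Comparing the largest means then gives $\beta=0$.

### 5.3. Ties that persist

Suppose that $w$ and the finite $e_j$ are analytic functions on $I$ that satisfy the conclusion of Lemma 5.2, with fixed signs, for two Gaussian mixtures. Put
$$v_1=F_1[y_2]-F_1[y_1],\qquad v_0=F_0[x_2]-F_0[x_1].$$
Since $D\epsilon=0$, we have $Dx_j=Dy_j=De_j$. Apply $D$ to (5.4). By (5.3) and (5.5), the terms containing $De_j$ cancel, leaving
$$\big(F_0(x_2)-F_0(x_1)\big)\,Dw=v_1-w\,v_0.\tag{5.6}$$
Applying $D$ to (5.3) gives, for each finite $e_j$,
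$$q_0(x_j)\,Dw=\big(q_1'(y_j)-w\,q_0'(x_j)\big)\,De_j.\tag{5.7}$$

**Lemma 5.4.** *If $Dw=0$, then $w\equiv1$.*

*Proof.* If neither endpoint is finite, this is (5.4). Assume that at least one is finite.

By (S1) and (S3), $v_0=0$ only if all finite $x_j$ are constant, and $v_1=0$ only if all finite $y_j$ are constant. These cannot both happen, because $y_j-x_j=2\kappa_j\epsilon$. By (5.6), $v_1=wv_0$. Both vectors have real coefficients, so $w$ is constant.

Put $t_j=q_1(y_j)=wq_0(x_j)>0$ when $e_j$ is finite, and $t_j=0$ otherwise. The ordinary derivative of (5.4) in $\epsilon$ gives $\kappa_1t_1=\kappa_2t_2$. Thus both endpoints are finite and $t_1=t_2$. If $x_j$ or $y_j$ were constant, then $t_j$ would be constant, and hence both would be. So all four points are nonconstant.

Suppose $x_2=\alpha x_1+\beta$ with $\alpha>0$. Since $t_1=t_2$, analyticity gives $q_0(\alpha x+\beta)=q_0(x)$ on all of $\mathbb R$. Integrating yields $\alpha=1$. A density is not periodic, so $\beta=0$, contradicting $x_1<x_2$.

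By (S2), $\|v_0\|=2$. In the same way $\|v_1\|=2$. Taking norms in $v_1=wv_0$ gives $w=1$. ∎

**Lemma 5.5.** *If $Dw\ne0$, then $v_0$ and $v_1$ have disjoint supports and $\|v_0\|=\|v_1\|>0$.*

*Proof.* At least one endpoint is finite, and (5.7) shows that $De_j\ne0$ for each finite $e_j$. Hence $x_j$ and $y_j$ are nonconstant. They are also unrelated: together with $y_j-x_j=2\kappa_j\epsilon$, a relation would make $e_j$ affine in $\epsilon$, and then $De_j=0$.

The claim now follows from (S1) if only one endpoint is finite, or if neither of $x_2,y_2$ is related to either of $x_1,y_1$.

In the remaining case, put $\kappa=\kappa_1\kappa_2$, so that $y_2-x_2=\kappa(y_1-x_1)$. There are affine functions $X,Y$ on $\mathbb R^2$, one of which depends on a single variable, such that
$$x_2=X(x_1,y_1),\qquad y_2=Y(x_1,y_1),\qquad Y-X=\kappa(y-x).$$
By (5.3), the function
$$g(x,y)=q_1(y)q_0(X)-q_1(Y)q_0(x)$$
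vanishes along the curve $(x_1,y_1)$.

If $h$ is a finite sum of polynomials times exponentials of polynomials, then
$$Dh(x_1,y_1)=(\partial_xh+\partial_yh)(x_1,y_1)\,De_1.$$
Since $De_1\ne0$, induction shows that every $(\partial_x+\partial_y)^ng$ vanishes along the curve. So $g$ vanishes on the line $y-x=2\kappa_1\epsilon$ for each $\epsilon\in I$, and hence on all of $\mathbb R^2$. That is,
$$\log q_1(y)-\log q_0(x)=\log q_1(Y)-\log q_0(X).\tag{5.8}$$

Applying $\partial_x\partial_y$ gives $X_xX_y(\log q_0)''(X)=Y_xY_y(\log q_1)''(Y)$. One side is zero, and neither $\log q_i$ is affine. So each of $X,Y$ depends on a single variable. There are three possibilities.

* $(X,Y)=(\beta-\kappa y,\beta-\kappa x)$. Then (5.8) makes $q_1(y)q_0(\beta-\kappa y)$ a positive constant, which is impossible.
* $(X,Y)=(x+\beta,y+\beta)$. Then $q_1(y+\beta)/q_1(y)$ is constant, and the constant is $1$ by integration. So $\beta=0$, contradicting $y_1<y_2$.
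* $(X,Y)=(\beta-x,\beta-y)$. Then $\|v_0\|=\|v_1\|=2$ by (S2). The supports are disjoint because $x_1$ and $y_1$ are unrelated. ∎

**Lemma 5.6.** *Consider two such families of solutions on $I$, possibly for different pairs of mixtures, with $Dw\ne0$ and $D\tilde w\ne0$. If the supports of $Dw$ and $D\tilde w$ meet, then $\tilde w=w$ or $\tilde w=1/w$.*

*Proof.* By (5.6) and (S1), one of the points $x_j,y_j$ is related to one of the points $\tilde x_l,\tilde y_l$. So $De_j$ and $D\tilde e_l$ are proportional. By (5.7) and (5.6), the vectors $v_1-wv_0$ and $\tilde v_1-\tilde w\tilde v_0$ are proportional over $\mathcal K$.

By Lemma 5.5, the nonzero coefficients of $v_1-wv_0$ fall into two nonempty groups: real numbers, and real multiples of $w$. Since $w$ is not constant, two coefficients are in the same group iff their ratio is constant. Sum the absolute values of the coefficients in each group. Because $\|v_0\|=\|v_1\|$, the ratio of the two sums is $w$ or $1/w$, depending on their order. Rescaling the vector changes neither the groups nor this ratio. ∎

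### 5.4. Proof of Theorem 3.4

For each coordinate, choose the signs $\kappa_j$ and choose which endpoints are finite. The number of choices is bounded in terms of $d$. For each choice, consider the system formed by (5.1) and by the equations and strict inequalities of Lemma 5.2 in all $d$ coordinates. Its unknowns are $\epsilon>0$, the $w_k>0$, and the finite endpoints. Let $E$ be the set of $\epsilon$ for which the system has a solution. By Lemmas 5.1 and 5.2, every exceptional radius lies in one of the sets $E$.

The real field with $\exp$ and $\Phi$ adjoined is o-minimal, because both functions are Pfaffian [19]. In an o-minimal structure, each member of a definable family of subsets of $\mathbb R$ is a union of a uniformly bounded number of points and intervals. The sets $E$ form such a family, indexed by $\lambda$ and the parameters of the mixtures. So it suffices to show that if $E$ contains an interval, then $\lambda=1/2$.

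The solution set is an analytic subset of an open set. It is therefore a countable union of connected analytic manifolds [3]. If $E$ contains an interval, then $\epsilon$ is nonconstant on one of these manifolds. This gives a solution that depends analytically on $\epsilon$ over some interval $I$.

Apply the derivation of Lemma 5.3 to (5.1):
$$\sum_{k=1}^d\frac{Dw_k}{w_k}=0.\tag{5.9}$$
By Lemma 5.4, the coordinates with $Dw_k=0$ have $w_k=1$. Partition the other coordinates into groups, placing $k$ and $l$ together when $w_l=w_k^{\pm1}$. By Lemma 5.6, different groups contribute to (5.9) on disjoint sets of symbols. So the contribution of each group vanishes.

The product of the $w_k$ in a group is $w^n$, where $w$ is one of its members and $n$ is an integer. The group contributes $n\,Dw/w$, so $n=0$. Hence $w_1\cdots w_d=1$, and (5.1) gives $\lambda=1/2$. ∎

## 6. Arbitrary distributions

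The proof of Theorem 3.5 divides the $(\epsilon,\lambda)$-plane into bands separated by curves of bounded variation. A typical $\lambda$ meets these curves only a limited number of times. While it stays inside one band, an upcrossing argument limits how much the classifier can change.

### 6.1. A decreasing family of lattices

On $\mathbb R^d\times\{0,1\}$, let $\nu$ equal $Q_i/2$ on the copy with index $i$. Let $Z$ be the indicator of the copy with index $0$. Write a subset as a pair $U=(U_0,U_1)$, and define
$$\mathcal L_\epsilon=\{U:\ (U_0)^{2\epsilon}\subset U_1\}.$$
This family is closed under countable unions and intersections, and it shrinks as $\epsilon$ grows.

A classifier $A$ determines the set $U=((A^\epsilon)^C,(A^C)^\epsilon)\in\mathcal L_\epsilon$, and
$$R^\epsilon_\lambda(A)=1-\lambda-2\int_U(Z-\lambda)\,d\nu.$$
Conversely, for any $U\in\mathcal L_\epsilon$, the classifier $((U_0)^\epsilon)^C$ has risk at most the right side. So adversarial Bayes classifiers yield maximizers of
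$$f_\epsilon(\lambda)=\max_{U\in\mathcal L_\epsilon}\int_U(Z-\lambda)\,d\nu,\qquad\lambda\in[0,1],$$
and $\Delta$ is the $\nu$-measure of the symmetric difference of the associated sets. Call the maximizers *$(\epsilon,\lambda)$-optimal*. The function $f_\epsilon(\lambda)$ is nonincreasing in $\epsilon$ and $1$-Lipschitz in $\lambda$.

Let $U$ be $(\epsilon,\lambda)$-optimal and let $W\in\mathcal L_\epsilon$. Comparing $U$ with $U\cap W$ and $U\cup W$ gives
$$\int_{U\setminus W}(Z-\lambda)\,d\nu\ \ge\ 0\ \ge\ \int_{W\setminus U}(Z-\lambda)\,d\nu.\tag{6.1}$$
In particular, for fixed $\epsilon$ the optimal sets decrease as $\lambda$ increases, up to null sets.

### 6.2. Bands

Fix an integer $K\ge16$. For $t\in[0,1]$ put
$$\rho_\epsilon(t)=\min_{\lambda\in[0,1]}\big(f_\epsilon(\lambda)+\lambda t\big).$$
This function takes values in $[0,1/2]$, is nonincreasing in $\epsilon$, and is concave in $t$ with slopes in $[0,1]$. Define
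$$s_k(\epsilon)=K\Big(\rho_\epsilon\big(\tfrac kK\big)-\rho_\epsilon\big(\tfrac{k-1}K\big)\Big)\quad(1\le k\le K),\qquad s_0=1,\quad s_{K+1}=0.$$
Then $s_0\ge s_1\ge\dots\ge s_{K+1}$, and each $s_k$ has total variation at most $K$ on $[0,\infty)$. The $k$th *band* is the open interval $I_k(\epsilon)=(s_{k+1}(\epsilon),s_k(\epsilon))$, for $0\le k\le K$.

**Lemma 6.1.** *If $I_k(\epsilon)$ is nonempty, there are an $(\epsilon,s_k(\epsilon))$-optimal set $B$ and an $(\epsilon,s_{k+1}(\epsilon))$-optimal set $C$ whose measures are within $1/K$ of $k/K$. For $\lambda\in I_k(\epsilon)$, every $(\epsilon,\lambda)$-optimal set $U$ satisfies $B\subset U\subset C$ up to null sets.*

*Proof.* If $U$ is $(\epsilon,\lambda)$-optimal, then $\rho_\epsilon(\nu(U))\ge\int_UZ\,d\nu$, while $\rho_\epsilon(t)\le\int_UZ\,d\nu+\lambda(t-\nu(U))$ for every $t$. So $\lambda$ is a supergradient of $\rho_\epsilon$ at $\nu(U)$. For $\lambda\in I_k(\epsilon)$, concavity then gives $|\nu(U)-k/K|\le1/K$.

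Let $B$ be the intersection of optimal sets along a sequence $\lambda\uparrow s_k(\epsilon)$ in the band. Let $C$ be their union along a sequence $\lambda\downarrow s_{k+1}(\epsilon)$. The claims follow from the nesting of optimal sets and the continuity of $f_\epsilon$. ∎

**Lemma 6.2.** *Let $\epsilon_1>\dots>\epsilon_n$ be radii at which the $k$th band is nonempty. There are sets $W_1,\dots,W_n$ such that $\nu(W_j\triangle U)\le2/K$ whenever $U$ is $(\epsilon_j,\lambda)$-optimal with $\lambda\in I_k(\epsilon_j)$, and*
$$\sum_{j=2}^n|I_k(\epsilon_j)|\ \nu(W_j\triangle W_{j-1})\le4.$$

*Proof.* Let $B_j,C_j$ be the sets of Lemma 6.1 at radius $\epsilon_j$. Define
$$W_1=B_1,\qquad W_j=(W_{j-1}\cup B_j)\cap C_j.$$
The radii decrease, so $W_{j-1}$ and $W_j$ belong to $\mathcal L_{\epsilon_j}$. Up to null sets $B_j\subset W_j\subset C_j$, which gives the first claim.

Passing from $W_{j-1}$ to $W_j$ adds $B_j\setminus W_{j-1}$ and removes $W_{j-1}\setminus C_j$. Let $c_j$ be the midpoint of $I_k(\epsilon_j)$, and put $r_j=\nu(W_j)-k/K$. By (6.1),
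$$\begin{aligned}\int_{W_j}Z\,d\nu-\int_{W_{j-1}}Z\,d\nu&\ge s_k(\epsilon_j)\,\nu(W_j\setminus W_{j-1})-s_{k+1}(\epsilon_j)\,\nu(W_{j-1}\setminus W_j)\\&=c_j(r_j-r_{j-1})+\tfrac12|I_k(\epsilon_j)|\ \nu(W_j\triangle W_{j-1}).\end{aligned}$$
The left sides sum to at most $1/2$. We have $|r_j|\le1/K$, and the sequence $c_j\in[0,1]$ has total variation at most $K$. Summation by parts gives
$$\Big|\sum_jc_j(r_j-r_{j-1})\Big|\le\frac{K+2}K\le\frac98.$$
The sum in the lemma is therefore at most $2(1/2+9/8)<4$. ∎

### 6.3. Proof of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Take $K=\lceil16/\delta\rceil\le17/\delta$. Fix $\lambda\in(0,1)$ and a family of intervals $[a_j,b_j]$ as in Definition 3.3. Call an interval *confined* if, for a single $k$, we have $\lambda\in I_k(\epsilon)$ at every radius $\epsilon$ in it.

**Intervals that are not confined.** For $1\le k\le K$, let
$$\tau_k(\epsilon)=\operatorname{Var}(s_k;[0,\epsilon])+1-e^{-\epsilon}.$$
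This function is strictly increasing, and $s_k=h_k\circ\tau_k$ for some $1$-Lipschitz function $h_k$ on $[0,K+1]$.

If $[a,b]$ is not confined, some $s_k$ takes both a value $\le\lambda$ and a value $\ge\lambda$ on it. Then $h_k=\lambda$ somewhere in $[\tau_k(a),\tau_k(b)]$. For fixed $k$, disjoint intervals give different such points. So there are at most $\sum_k\#h_k^{-1}(\lambda)$ intervals of this kind. By the area formula, the integral of this bound over $\lambda$ is at most $K(K+1)\le306/\delta^2$.

**Moving confined intervals to a countable set.** Let $G$ consist of the nonnegative rationals and the discontinuities of the monotone functions $\epsilon\mapsto f_\epsilon(\lambda')$, for rational $\lambda'\in[0,1]$. This set is countable and does not depend on $\lambda$. At a radius outside $G$, the function $f_\epsilon$ is continuous in $\epsilon$ uniformly in its argument, so every $s_k$ is continuous there.

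Let $\epsilon\notin G$ be an endpoint of a confined interval, with $\lambda\in I_k(\epsilon)$ and optimal set $U$. Let $\epsilon'\downarrow\epsilon$ through $G$, and let $U'$ be $(\epsilon',\lambda)$-optimal. Then $U'\in\mathcal L_\epsilon$. With $B,C$ as in Lemma 6.1, (6.1) gives
$$(s_k(\epsilon)-\lambda)\,\nu(B\setminus U')\le\int_{B\setminus U'}(Z-\lambda)\,d\nu\le f_\epsilon(\lambda)-f_{\epsilon'}(\lambda)\to0,$$
where the second inequality uses $B\cup U'\in\mathcal L_\epsilon$. Similarly $\nu(U'\setminus C)\to0$. Hence $\limsup\nu(U\triangle U')\le2/K$.

We can thus move the endpoints of all confined intervals into $G$, keeping the intervals disjoint and confined. The optimal sets at the two ends of each interval still differ by more than $\delta-4/K$.

**Counting confined intervals.** Let $G_1\subset G_2\subset\cdots$ be finite sets with union $G$. For each $k$, apply Lemma 6.2 to the radii in $G_n$ at which the $k$th band is nonempty. Call these radii $\epsilon_j^k$ and the resulting sets $W^k_j$. Put
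$$T_n(\lambda)=\sum_{k=0}^K\sum_{j\ge2}\mathbf 1_{\lambda\in I_k(\epsilon^k_j)}\ \nu(W^k_j\triangle W^k_{j-1}).$$
By Lemma 6.2, $\int_0^1T_n\,d\lambda\le4(K+1)$.

For large $n$, all endpoints of our confined intervals lie in $G_n$. By the triangle inequality, the steps inside each confined interval contribute at least $\delta-8/K\ge\delta/2$ to $T_n(\lambda)$. So there are at most $(2/\delta)\liminf_nT_n(\lambda)$ confined intervals. By Fatou's lemma, the integral of this bound is at most $8(K+1)/\delta\le144/\delta^2$.

The sum of the two bounds is the required function $\bar N_\delta$. ∎

*Proof of Corollary 3.6.* By Theorem 3.5, for almost every $\lambda$ we have $\sum_n2^{-np}N_{2^{-n}}(\lambda)<\infty$ for all rational $p>2$, and hence for all $p>2$.

By Theorem 2.1, each exceptional radius has two minimizers at distance greater than $2^{-n}$ for some $n$. For a given $n$, there are at most $N_{2^{-n}}(\lambda)<\infty$ such radii. This proves countability.

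In a partition $\epsilon_0<\epsilon_1<\cdots$, the odd-numbered intervals are disjoint, as are the even-numbered ones. So at most $2N_{2^{-n}}(\lambda)$ increments lie in $(2^{-n},2^{1-n}]$. Summing over $n$ bounds the $p$-variation. ∎

## 7. Related works

The closest work is Frank's [9, 10]. It supplies the question, the notion of uniqueness, and the one-dimensional structure behind Lemma 5.2, and it finds the exceptional radii of several specific distributions by direct calculation. The lattice property of minimizers goes back to [6].

Optimal robust classifiers for special Gaussian models are computed in [2, 7, 17], and [7] studies the effect of class imbalance. Theorem 3.4 does not require a formula for the classifier. The papers [12, 16] describe how minimizers depend on a small radius under non-degeneracy assumptions, whereas our results cover all radii. Kim and Kwon [14] prove uniqueness when the adversary pays a regular transport cost, a setting that excludes the hard constraint considered here.

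Li and Telgarsky [15] relate convex surrogates to the family of reweighted classification risks, and recover the optimal risk by tuning a threshold. At a fixed radius, the optimal risk is concave in $\lambda$, so uniqueness fails for at most countably many $\lambda$. Fubini's theorem then shows that the exceptional radii form a null set for almost every $\lambda$. That argument does not identify the bad values of $\lambda$, count the radii, or compare classifiers across radii.

Several tools are borrowed. Lemma 5.1 is an instance of the tensorization of least favorable distributions in robust testing [13]. Lemma 5.3 is a statement of Ax–Schanuel type. Its proof uses the invariant differential forms of Ax [1], and general theorems in the same spirit appear in [4]. Lemma 6.2 adapts Doob's upcrossing argument [8] to thresholds that move with the radius. Martingale-type results for families of sets closed under unions and intersections go back at least to Brunk and Johansen [5].

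## 8. Conclusion

In Gaussian product models under $\ell_\infty$ attacks, uniqueness up to degeneracy can fail at infinitely many radii only if the classes are exactly balanced. For arbitrary densities and norms, it fails at no more than countably many radii for almost every class probability. We have not proved finiteness for Gaussian mixtures with dependent features, or for Euclidean attacks in dimension at least two. In those settings we know of no reduction of a tie to finitely many equations, and whether $\lambda=1/2$ is the only obstruction remains open.

## Appendix A. Proof of Lemma 5.3

Let $\Omega$ be the $\mathcal K$-vector space of Kähler differentials of $\mathcal K$ over $\mathbb R$, with universal derivation $d$. A prime denotes the ordinary derivative in $\epsilon$. We use two standard facts (see [1]).

* Two elements $f,g$ are algebraically dependent over $\mathbb R$ iff $df,dg$ are linearly dependent over $\mathcal K$.
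* There is an $\mathbb R$-linear map $L:\Omega\to\Omega$ with $L(f\,dg)=f'\,dg+f\,d(g')$.

The second fact has the following consequence.

$(*)$ *Forms in the kernel of $L$ that are dependent over $\mathcal K$ are dependent over $\mathbb R$.*

To see this, take a shortest relation, normalize one coefficient to $1$, and apply $L$. The result is a shorter relation, so every coefficient has derivative zero.

**The forms.** For analytic $f$, put $\omega(f)=e^{-f}d(e^f)-df$. This form is additive in $f$ and closed, and $L\omega(f)=0$. It vanishes only if $f$ is constant, because $\exp$ is not an algebraic function. Let $\mathcal W$ be the $\mathcal K$-span of all the $\omega(f)$.

For nonconstant analytic $s$, put
$$\omega_s=\omega(-s^2/2)=\frac{d\varphi(s)}{\varphi(s)}+s\,ds,\qquad \theta_s=d\Phi(s)-\varphi(s)\,ds-\Phi(s)\,\omega_s.$$
Since $L(d\Phi(s)-\varphi(s)ds)=s'\varphi(s)\,\omega_s$, direct calculation gives
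$$L\theta_s=0,\qquad d\theta_s=\omega_s\wedge\theta_s.\tag{A.1}$$

**The derivation.** Set $V=\Omega/(\mathcal W+\mathcal K\,d\epsilon)$, and let $Df$ be the class of $df$. Property 1 holds by construction. The vector $[s]$ is the class of $\theta_s$, and $[-s]=-[s]$ because $\Phi(-s)=1-\Phi(s)$.

The linear functional $f\,dg\mapsto fg'$ vanishes on $\mathcal W$ and on every $\theta_s$, and it sends $d\epsilon$ to $1$. So it suffices to prove that $\theta_{s_1},\dots,\theta_{s_n}$ are independent modulo $\mathcal W$. Suppose they are not, and take $n$ minimal.

**Step 1: the forms $\omega_{s_a}$ coincide.** Choose $\mathcal K$-independent forms $\omega_1,\dots,\omega_r$, each of the type $\omega(f)$, whose span contains every $\omega_{s_a}$ and a nontrivial combination of the $\theta_{s_a}$. By $(*)$, there are real numbers $n_{al}$ and $c_a$ with
$$\omega_{s_a}=\sum_ln_{al}\,\omega_l,\qquad\sum_ac_a\theta_{s_a}=\omega_0,\tag{A.2}$$
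where $\omega_0$ is a real combination of the $\omega_l$ and the $c_a$ are not all zero. By minimality, all $c_a$ are nonzero, and every relation among the $\theta_{s_a}$ modulo $\mathcal W$ is proportional to this one.

Applying $d$ and using (A.1) gives
$$\sum_ac_a\,\omega_{s_a}\wedge\theta_{s_a}=0.\tag{A.3}$$
Contract (A.3) with a linear functional that equals $1$ on $\omega_l$ and $0$ on the others among $\omega_1,\dots,\omega_r$. This shows that $\sum_ac_an_{al}\theta_{s_a}\in\mathcal W$. So $n_{al}$ does not depend on $a$, and all the $\omega_{s_a}$ equal one nonzero form $\omega$.

It follows that $s_a^2=s_1^2+b_a$ for real constants $b_a$, with $b_1=0$. These constants are distinct because the $s_a$ are distinct up to sign.

**Step 2: an algebraic identity.** Equations (A.2) and (A.3) give $\omega\wedge\omega_0=0$. By $(*)$, $\omega_0=\beta\omega$ for some real $\beta$. Put $J=\beta+\sum_ac_a\Phi(s_a)$. Then (A.2) becomes $dJ=J\omega+\sum_ac_a\varphi(s_a)\,ds_a$, and so
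$$d\Big(\frac J{\varphi(s_1)}\Big)=\frac{J}{\varphi(s_1)}\,s_1\,ds_1+\sum_ac_a\frac{\varphi(s_a)}{\varphi(s_1)}\,ds_a.$$
Since $s_a\,ds_a=s_1\,ds_1$, the right side is a multiple of $ds_1$. Hence $J/\varphi(s_1)$ is algebraic over $\mathbb R(s_1)$.

**Step 3: the contradiction.** Use $u=s_1^2$ as a coordinate on a subinterval of $I$. Let $\Psi=\Phi-1/2$, which is odd and entire. By Step 2, for some constant $\tilde\beta$ and some signs,
$$e^{u/2}\Big(\tilde\beta+\sum_a\pm c_a\Psi\big(\sqrt{u+b_a}\big)\Big)$$
is an algebraic function of $u$.

Continue this function along a complex loop that winds once around $0$ and around none of the other points $-b_a$. Only the term with $a=1$ changes sign. Subtracting the two branches shows that $e^{s^2/2}\Psi(s)$ is an algebraic function of $s$. This is impossible, because it grows faster than every power of $s$ as $s\to+\infty$. ∎

## Appendix B. Deferred calculations from Section 4

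### B.1. Example 4.1 details

Fix $\epsilon>0$ and consider the first coordinate, where $q_1$ and $q_0$ are the densities of $N(0,1)$ and $N(0,4)$. The set $S_w=\{q_1\ge wq_0\}$ is bounded for every $w>0$, and it is empty for $w>2$.

Let $\ell$ be the function from the proof of Lemma 5.1 for this coordinate, and put $w_*=\sup\ell$. For $0<w<w_*$, the nonempty set $A=\{\ell>w\}$ minimizes $Q_1((A^C)^\epsilon)+wQ_0(A^\epsilon)$. It must meet $S_w$, since otherwise the empty classifier would have smaller risk. So $w_*\le2$.

For $w_*/2\le w<w_*$, the set $A^\epsilon$ contains an interval of length $2\epsilon$ centered in the bounded set $S_{w_*/2}$. Thus $Q_0^*(\ell>w)=Q_0(A^\epsilon)$ stays bounded away from zero as $w\uparrow w_*$. So $w_*$ is an atom of the law of $\ell$, and the first coordinate has a tie at $(\epsilon,w_*)$.

The second coordinate has the classes exchanged, so it has a tie at $(\epsilon,1/w_*)$. By Lemma 5.1, $\epsilon$ is exceptional.

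### B.2. Example 4.3 details

Put $h=1/M$ and $\tau=32h^2$. Then $h$ is a multiple of $2\tau$. Define the grids
$$\mathcal X=\{ih+(i\bmod2)\tau:\ 0\le i\le M\},\qquad\mathcal Y=2\tau\mathbb Z\cap[0,1].$$
For $x\in\mathcal X$ with index $i$ and $y\in\mathcal Y$, the number $(x+y)/\tau$ is an integer with the same parity as $i$.

For consecutive points $x<x^+$ of $\mathcal X$, let $Q_1$ place mass $(x^+)^2-x^2$ uniformly on the block $[x,x+\tau/8]$. For consecutive points $y<y^+$ of $\mathcal Y$, let $Q_0$ place mass $(y^+)^2-y^2$ uniformly on the block $[-y-\tau/8,-y]$.

Consider a radius with $2\epsilon=(l-\frac12)\tau$, where $l$ is an integer and $l\tau\in[1/2,3/4]$. Given a classifier, let $x$ be the smallest grid point whose block contains a robustly classified point of class $+1$, with $x=1$ if there is none. Define $y$ in the same way for class $-1$. Then $x+y\ge l\tau$, and the risk is at least
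$$\lambda x^2+(1-\lambda)y^2=\lambda(1-\lambda)(x+y)^2+\big(x-(1-\lambda)(x+y)\big)^2.\tag{B.1}$$
Conversely, for grid points with $x+y\ge l\tau$, a half-line has risk at most (B.1). So every minimizer has class $+1$ error $x^2$, for some pair $(x,y)$ that minimizes (B.1) subject to $x+y\ge l\tau$.

Let $\lambda\in[1/4,3/4]$. There is an $x\in\mathcal X$ within $h$ of $(1-\lambda)l\tau$ whose index has the parity of $l$. Then $y=l\tau-x$ belongs to $\mathcal Y$, and (B.1) is at most $\lambda(1-\lambda)(l\tau)^2+h^2$. Any pair with $x+y\ge(l+1)\tau$ costs at least
$$\lambda(1-\lambda)(l\tau)^2+\tfrac3{16}\tau=\lambda(1-\lambda)(l\tau)^2+6h^2.$$
Hence an optimal pair has $x+y=l\tau$. The index of $x$ has the parity of $l$, and $x\ge1/8-h\ge1/16$.

The optimal points $x,\tilde x$ for consecutive values of $l$ are therefore distinct, so $|x-\tilde x|\ge h-\tau\ge h/2$. The corresponding classifiers satisfy
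$$\Delta\ge\tfrac12|x^2-\tilde x^2|\ge h/32.$$
There are more than $1/(4\tau)=M^2/128$ values of $l$, which give at least $M^2/256$ disjoint consecutive pairs. This proves the bound on $N_\delta$.

Finally, place copies of this construction far apart on the line, giving the $n$th copy weight $2^{-n}$ and parameter $M_n=64\cdot2^{n^2}$. At the radii above, every minimizer is optimal on each copy separately. Its $p$-variation is at least $(M_n^2/256)\,(2^{-n}/(32M_n))^p$ for every $n$, and this quantity is unbounded when $p<2$.
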